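\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{stmaryrd}
\usepackage[round]{natbib}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\val}[1]{\llbracket #1 \rrbracket}
\renewcommand{\phi}{\varphi}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Int}{\mathit{int}}

\begin{document}

\title*{Covering Dimension and Bayesian Updating for Topological Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{In the semantics of \citet{Bjorndahl18}, an announcement of $\phi$ restricts the hearer's uncertainty to the interior of the extension of $\phi$. We ask whether a hearer with probabilistic beliefs can simply condition on this interior. We call her error the \emph{leak}: the expected relative entropy of the Bayesian posterior from hers, in the worst case over priors. Suppose that a speaker must always answer a given question, represented by a finite open cover of a normal space, and that at most $m$ of his formulas are announceable at any world. If his behavior depends continuously on the world, we prove that the least possible leak is exactly $\ln(m/(m-d))$, where $d<m$ is the covering dimension of the question. We also find the exact value without continuity, and show that all questions can be answered with arbitrarily small leak if and only if the space is normal.}

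\section{Introduction} \label{sec:int}

An agent who learns something rules out some possibilities. If she also assigns probabilities to those possibilities, the usual advice is that she should condition on the ones that remain. Puzzles such as Monty Hall show that this advice can fail. A report may be more likely at one of the surviving worlds than at another, in which case hearing it is evidence that favors the first \citep{Shafer85,GH03}.

\citet{Bjorndahl18}, revising a proposal of \citet{WA13}, gives an account of which possibilities survive a public announcement. His models carry a topology whose open sets represent the evidence that someone might have. A formula can be announced only where some piece of evidence entails it. The hearer does not learn which piece of evidence the speaker holds, so she is left with the union of all the candidates: the \emph{interior} of the formula's extension. An announcement therefore conveys its own announceability, which may be more than its truth.

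Does it convey anything further? Put in probabilistic terms, can a cooperative speaker arrange his announcements so that conditioning on the interior is the correct update, whatever the hearer's prior? He can certainly do so by uttering only tautologies, so we require him to answer a question. A question is a finite open cover, and each announcement must leave the hearer knowing one of its members. We call the information that the hearer loses by conditioning on the interior, in the worst case over priors, the speaker's \emph{leak}.

This article shows that the leak is governed by covering dimension. It can be zero only for questions of dimension zero. For a question of dimension $d$ on a normal space, suppose that at most $m>d$ of the speaker's formulas are announceable at any one world, and that his chances of using them vary continuously with the world. Then the least leak, over all choices of formulas, their interpretations, and their chances, is exactly
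$$\ln\frac{m}{m-d}.$$
Without continuity the least leak is another explicit function of $m/(m-d)$, asymptotic to $d^2/8m^2$ as $m$ grows (Theorem \ref{thm:main}). For continuous speakers we also obtain an asymptotically sharp bound in terms of the entropy of the speaker's choice, with no restriction on $m$ (Corollary \ref{cor:noise}). Normality is needed: every space that is not normal has a two-answer question whose least leak is about $0.086$ bits, however many formulas are used (Corollary \ref{cor:normal}).

Earlier work characterizes the situations in which naive conditioning is exactly right on a finite space \citep{GH03,GG08}. To our knowledge, neither the least error over all ways of answering a question nor its connection with dimension has been determined before.

We proceed as follows. Section \ref{sec:pre} recalls the semantics and the facts from dimension theory that we need. Section \ref{sec:pro} motivates and defines protocols and their leak, using Bjorndahl's two running examples. Section \ref{sec:tch} contains the results and their proofs. Section \ref{sec:dis} discusses related work and the scope of our assumptions.

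\section{Preliminaries} \label{sec:pre}

\subsection{Announcements in Topological Subset Models}

We take the following definitions from \citet{Bjorndahl18}. Formulas are given by
$$\phi ::= p \mid \lnot\phi \mid \phi\land\psi \mid K\phi \mid [\phi]\psi,$$
where $p$ ranges over a countably infinite set of primitive propositions. A \defin{topological subset model} is a nonempty topological space $(X,\T)$ with a valuation $v$ that assigns a subset of $X$ to each $p$. Formulas are evaluated at pairs $(x,U)$ with $x\in U\in\T$, where $U$ is the hearer's \emph{epistemic range}. Write $\val{\phi}^U$ for $\{y\in U : (y,U)\models\phi\}$. The Boolean clauses are standard, and the others are
$$
\begin{array}{lcl}
(x,U)\models p & \textrm{ iff } & x\in v(p)\\
(x,U)\models K\phi & \textrm{ iff } & \val{\phi}^U=U\\
(x,U)\models[\phi]\psi & \textrm{ iff } & x\in\Int\val{\phi}^U \textrm{ implies } (x,\Int\val{\phi}^U)\models\psi.
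\end{array}
$$
We always take the initial epistemic range to be $X$. Thus $\Int\val{\phi}^X$ is both the set of worlds where $\phi$ is \emph{announceable} and the hearer's range after $\phi$ is announced.

\subsection{Questions and Their Dimension} \label{sec:que}

A \defin{question} is a finite open cover $\Q=(Q_1,\dots,Q_k)$ of $X$, and its members are its \emph{answers}. Answers may overlap. Requiring an open cover ensures that at every world some answer can be verified.

The \defin{dimension} of $\Q$ is the least $d\geq0$ for which there are open sets $W_j\subseteq Q_j$ that cover $X$, with no point in more than $d+1$ of them. This is the invariant that \citet{LW00} denote by $\mathcal{D}(\Q)$. Its supremum over all questions is the \emph{covering dimension} of $X$.

A space is \defin{normal} if any two disjoint closed sets have disjoint open neighborhoods; we do not assume that points are closed. Every metric space is normal. We use three standard facts \citep[see][]{Engelking78,Munkres}.
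\begin{enumerate}[(F1)]
\item In a normal space, finitely many pairwise disjoint closed sets have pairwise disjoint open neighborhoods.
\item If $W_1,\dots,W_k$ is an open cover of a normal space, there are continuous functions $g_j:X\to[0,1]$ with sum $1$ such that $g_j$ vanishes outside $W_j$.
\item The cube $[0,1]^n$ has covering dimension $n$. Moreover, if no member of a finite open cover of the cube meets two opposite faces, then some point lies in at least $n+1$ members (Lebesgue's covering theorem).
\end{enumerate}
The \emph{corner question} on a closed $n$-dimensional cube has $2^n$ answers, each obtained by deleting one face from every opposite pair. By (F3), it has dimension $n$.

\begin{example}[The Target and the Wall] \label{exa:tw1}
In Bjorndahl's first example, $X$ is an open rectangle in the plane, representing the possible positions of a probe in a room. From the positions in a certain region $B$, a wall blocks the probe's view of a target. On the boundary of $B$, neither ``the view is blocked'' nor its negation is announceable.

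So let us ask whether the view is blocked, give or take a small distance $\delta$. Let $Q_1$ consist of the points at distance less than $\delta$ from $B$, and $Q_2$ of those at distance less than $\delta$ from $X\setminus B$. Take $\delta$ small enough that neither set is all of $X$. Since $X$ is connected, it cannot be covered by disjoint open subsets of $Q_1$ and $Q_2$. Hence $(Q_1,Q_2)$ is a question of dimension $1$. \qed
\end{example}

\section{Announcement Protocols} \label{sec:pro}

\subsection{Motivation}

The semantics above involves no probabilities. The most direct way to add them is to give the hearer a prior and have her condition it on her new epistemic range. Bjorndahl's two examples respond quite differently to this addition.

\begin{example}[The Jewel and the Tomb] \label{exa:jat}
There are four worlds, according to whether a tomb contains a jewel and whether the tomb has been discovered. The topology is generated by a partition into three cells: the two worlds where the tomb has been discovered form singletons, and the other two form a single cell. The interiors of ``there is a jewel'', ``there is no jewel'' and ``the tomb is undiscovered'' are exactly these cells. A speaker who must make one of the three announcements has no choice about which to make. Hearing an announcement is then the same event as being in its interior, so conditioning on the interior is correct for every prior. \qed
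\end{example}

\begin{example}[The Target and the Wall, continued] \label{exa:tw2}
Let $v(q_1)=Q_1$ and $v(q_2)=Q_2$. A speaker reads the probe's measurements and announces $q_1$ or $q_2$, in either case only if it is announceable. Suppose that his chance $f_1(x)$ of announcing $q_1$ is a continuous function of the probe's position. It is $0$ outside $Q_1$ and $1$ outside $Q_2$, so for any small $\eta>0$ there are points $x$ and $y$ with $f_1(x)=1-\eta$ and $f_1(y)=\eta$. Both formulas have positive chance at each of these points, so both points lie in $Q_1\cap Q_2$.

Now consider a hearer whose prior is divided equally between $x$ and $y$. Conditioning on $Q_1$ or on $Q_2$ leaves her beliefs unchanged. Yet Bayes' rule, applied to the fact that $q_1$ was announced, raises the probability of $x$ to $1-\eta$, and $q_2$ does the same for $y$. By attending only to announceability she loses almost a full bit of information. \qed
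\end{example}

\subsection{Formal Definitions} \label{sec:frm}

A \defin{vocabulary} is a finite or countably infinite family $(\phi_i)_{i\in I}$ of distinct formulas, together with a valuation, such that the \emph{ranges}
$$U_i\defeq\Int\val{\phi_i}^X$$
cover $X$. We write $S(x)\defeq\{i\in I : x\in U_i\}$. The \defin{width} of the vocabulary is $\sup_x|S(x)|$. The vocabulary \defin{answers} $\Q$ if each $U_i$ is contained in some $Q_j$. When $q_j$ names $Q_j$, this inclusion says that $[\phi_i]Kq_j$ holds at every $(x,X)$.

Only the ranges will matter. Since the valuation is part of the vocabulary, every countable indexed open cover arises in this way: name each member by its own primitive proposition.

A \defin{protocol} $f$ consists of a vocabulary and Borel functions $f_i:X\to[0,1]$ such that $\sum_if_i=1$ and $f_i$ vanishes outside $U_i$. Here $f_i(x)$ is the chance that $\phi_i$ is announced at $x$. The two conditions say that the speaker always speaks and that he respects the precondition for announcements. A protocol has the width of its vocabulary and answers the same questions. Its \defin{noise} is $\sup_xH(f(x))$, where $H(f(x))=-\sum_if_i(x)\ln f_i(x)$ is the entropy of the speaker's choice at $x$.

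A protocol is \defin{continuous} if each $f_i$ is. This is the case whenever the speaker acts on an instrument reading whose distribution varies continuously with the world, in total variation. Conversely, every continuous protocol can be carried out using only open sets as evidence. Enumerate $I$, let $F_i=f_1+\dots+f_i$ and $F_0=0$, and draw $t$ uniformly from $(0,1)$. At any given world, with probability one, exactly one of the open sets $\{F_{i-1}<t<F_i\}$ contains that world. This set is contained in $U_i$, and the speaker announces $\phi_i$ once he has verified it.

A \emph{prior} is a Borel probability measure $\mu$ on $X$. Under $\mu$, the formula $\phi_i$ is announced with probability $\pi_i\defeq\int f_i\,d\mu$. When $\pi_i>0$, the Bayesian posterior $\mu_i$ has density $f_i/\pi_i$ with respect to $\mu$, whereas conditioning on the interior gives $\mu(\cdot\mid U_i)$. Writing $D$ for relative entropy, we set
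\begin{equation} \label{eqn:leak}
L(f,\mu)\defeq\sum_{i\,:\,\pi_i>0}\pi_i\,D\big(\mu_i\,\big\|\,\mu(\cdot\mid U_i)\big)
=\sum_{i\,:\,\pi_i>0}\int_{U_i}f_i\ln\frac{f_i\,\mu(U_i)}{\pi_i}\,d\mu.
\end{equation}
The \defin{leak} of $f$ is $L(f)\defeq\sup_\mu L(f,\mu)$. It is the largest expected advantage, under logarithmic scoring, that a Bayesian hearer has over one who conditions on the interior. It vanishes exactly when the two updates agree for every prior. Logarithms are natural, so one bit is $\ln2$.

\begin{example}[The Target and the Wall, revisited] \label{exa:tw3}
The speaker can do better if he is allowed to grade his answers. Choose a continuous $g:X\to[0,1]$ that is $0$ outside $Q_1$ and $1$ outside $Q_2$. For $t=0,\dots,M-1$, give him one formula true where $g>t/M$ and another true where $1-g>t/M$. We might read these as ``the view is more or less blocked'', ``the view is well blocked'', and so on. At every world either $M$ or $M+1$ of them are announceable. We show below that he can use them continuously with leak $\ln(1+1/M)$, and that no continuous protocol of width at most $M+1$ answers the question with less. \qed
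\end{example}

\section{Technical Results} \label{sec:tch}

Our first task is to eliminate the quantification over priors. For $a,b\geq0$, let
$$h(a,b)\defeq a\ln(a/b)-a+b,$$
with $h(0,b)=b$, and $h(a,0)=\infty$ for $a>0$. This function is nonnegative, lower semicontinuous, convex and positively homogeneous. On the region $a\leq b$, it decreases in $a$ and increases in $b$.

A \defin{weighting} is a family $\lambda=(\lambda_i)_{i\in I}$ of nonnegative reals. Given a protocol $f$, define
$$w_\lambda(x)\defeq\sum_{i\in S(x)}\lambda_i,\qquad c_\lambda(x)\defeq\sum_{i\in S(x)}h(f_i(x),\lambda_i).$$
Convexity and homogeneity make $h$ subadditive. Applying this to finite partial sums and passing to the limit gives
\begin{equation} \label{eqn:logsum}
c_\lambda(x)\geq h(1,w_\lambda(x)),
\end{equation}
where $h(1,\infty)=\infty$.

The next lemma is a version of the redundancy--capacity theorem of information theory \citep[cf.][]{Haussler97}, adapted to a hearer who already takes the ranges $U_i$ into account.

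\begin{lemma} \label{lem:dual}
Let $f$ be a protocol on any space, let $\PP$ be a nonempty convex set of priors, and let $C<\infty$. Then $L(f,\mu)\leq C$ for all $\mu\in\PP$ if and only if there is a weighting $\lambda$ with $\int c_\lambda\,d\mu\leq C$ for all $\mu\in\PP$. In particular, $L(f)\leq C$ if and only if some weighting satisfies $c_\lambda(x)\leq C$ for all $x$.
\end{lemma}

\begin{proof}
Let $L_i(\mu)\geq0$ be the $i$th summand in (\ref{eqn:leak}), taken to be $0$ when $\pi_i=0$. Expanding the logarithms shows that, for every $b\geq0$,
\begin{equation} \label{eqn:pyth}
\int_{U_i}h(f_i,b)\,d\mu=L_i(\mu)+h\big(\pi_i,\,b\,\mu(U_i)\big).
\end{equation}
Taking $b=\lambda_i$ and summing gives $L(f,\mu)\leq\int c_\lambda\,d\mu$, which proves one direction.

For the other, suppose that $L(f,\mu)\leq C$ on $\PP$. For finite nonempty $J\subseteq I$, let
$$G_J(\mu,\lambda)\defeq\sum_{i\in J}\int_{U_i}h(f_i,\lambda_i)\,d\mu.$$
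For finite nonempty $F\subseteq\PP$ and $0<\eta<1$, let
$$A(J,F,\eta)\defeq\{\lambda\in[0,1]^I : G_J(\mu,\lambda)\leq C+\eta\textrm{ for all }\mu\in F\}.$$
This set is closed, by (\ref{eqn:pyth}) and the lower semicontinuity of $h$. We claim that it is nonempty.

Put $\delta=\eta/|J|$. Let $\mu$ range over mixtures of the members of $F$, parametrized by a simplex, and let $\lambda$ range over $[\delta,1]^J$. On this product of compact convex sets, $G_J$ is continuous, affine in $\mu$ and convex in $\lambda$. The minimax theorem \citep{Sion58} therefore gives
$$\min_\lambda\max_\mu G_J(\mu,\lambda)=\max_\mu\min_\lambda G_J(\mu,\lambda).$$
Given a mixture $\mu$, let $a_i=\pi_i/\mu(U_i)$, or $a_i=0$ if $\mu(U_i)=0$, and choose $\lambda_i=\max(a_i,\delta)$. The last term of (\ref{eqn:pyth}) is then $\mu(U_i)h(a_i,\lambda_i)\leq\delta$. Since $\mu\in\PP$, we get $G_J(\mu,\lambda)\leq C+\eta$. Hence a single $\lambda$ works for all the mixtures, which proves the claim.

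Any finitely many of the sets $A(J,F,\eta)$ contain a common set of the same form. Since $[0,1]^I$ is compact, some $\lambda$ lies in all of them. By monotone convergence, $\int c_\lambda\,d\mu\leq C$ for every $\mu\in\PP$. For the last assertion, take $\PP$ to be the set of all priors, which includes the point masses.
\qed
\end{proof}

Example \ref{exa:tw2} used a prior concentrated on two points. For continuous protocols, nothing depends on allowing such priors.

\begin{proposition} \label{pro:density}
Let $f$ be a continuous protocol, and let $\nu$ be a prior that gives every nonempty open set positive probability. Then $L(f)$ is the supremum of $L(f,\mu)$ over the priors $\mu$ that have a density with respect to $\nu$.
\end{proposition}

\begin{proof}
Call this supremum $C$, and assume that it is finite. Apply Lemma \ref{lem:dual} to these priors to obtain $\lambda$. Since the $U_i$ are open and the $f_i$ are continuous, $c_\lambda$ is lower semicontinuous, so $O=\{c_\lambda>C\}$ is open. If $O$ were nonempty, the integral of $c_\lambda$ against $\nu(\cdot\mid O)$ would exceed $C$. So $c_\lambda\leq C$ everywhere, and $L(f)\leq C$.
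\qed
\end{proof}

We can now say how well a \emph{given} vocabulary can be used, if continuity is not required. For $\rho>1$, define
\begin{equation} \label{eqn:sigma}
\alpha(\rho)\defeq\frac{\ln\rho}{\rho-1},\qquad\sigma(\rho)\defeq\alpha(\rho)-1-\ln\alpha(\rho),
\end{equation}
and set $\alpha(1)=1$ and $\sigma(1)=0$.\footnote{The number $e^{\sigma(\rho)}$ is known in the theory of inequalities as \emph{Specht's ratio}.} As $\rho$ increases, $\alpha(\rho)$ decreases continuously from $1$ to $0$, so $\sigma$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Taylor expansion gives $\sigma(1+t)\sim t^2/8$ as $t\to0$. The function $h(1,t)=t-1-\ln t$ decreases on $(0,1]$, increases on $[1,\infty)$, and takes the value $\sigma(\rho)$ at both $\alpha(\rho)$ and $\rho\alpha(\rho)$. Therefore
\begin{equation} \label{eqn:interval}
h(1,t)\leq\sigma(\rho)\quad\textrm{iff}\quad\alpha(\rho)\leq t\leq\rho\,\alpha(\rho).
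\end{equation}

\begin{proposition} \label{pro:fixed}
Let $1\leq\rho<\infty$. On any space, a vocabulary carries a protocol with leak at most $\sigma(\rho)$ if and only if it has a weighting with $1\leq w_\lambda\leq\rho$ everywhere.
\end{proposition}

\begin{proof}
If $L(f)\leq\sigma(\rho)$, then Lemma \ref{lem:dual} and (\ref{eqn:logsum}) give a weighting with $h(1,w_\lambda)\leq\sigma(\rho)$ everywhere. By (\ref{eqn:interval}), dividing it by $\alpha(\rho)$ gives the weighting required.

Conversely, multiply the given weighting by $\alpha(\rho)$ and call the result $\lambda$. Let $f_i=\lambda_i/w_\lambda$ on $U_i$, and $f_i=0$ elsewhere. Then $f$ is a protocol, and
$$c_\lambda(x)=\sum_{i\in S(x)}f_i(x)\,h(1,w_\lambda(x))=h(1,w_\lambda(x))\leq\sigma(\rho)$$
by homogeneity and (\ref{eqn:interval}). Now apply Lemma \ref{lem:dual}.
\qed
\end{proof}

It follows that the success of conditioning in Example \ref{exa:jat} depends on the availability of an open partition.

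\begin{proposition} \label{pro:zero}
On any space, a question is answered by some protocol with leak $0$ if and only if it has dimension $0$.
\end{proposition}

\begin{proof}
A question of dimension $0$ is answered by a vocabulary with disjoint ranges, and Proposition \ref{pro:fixed} applies with $\rho=1$ and all weights equal to $1$.

Conversely, if the leak is $0$, there is a weighting with $\sum_i\lambda_i\mathbf{1}_{U_i}=1$. Each function $\lambda_i\mathbf{1}_{U_i}$ is then $1$ minus a sum of nonnegative lower semicontinuous functions, so it is upper semicontinuous. Hence $U_i$ is closed as well as open whenever $\lambda_i>0$. These sets cover $X$. Enumerate them and remove from each its finitely many predecessors. The result is a partition of $X$ into open sets, each contained in an answer. Assigning each to one such answer and taking unions shows that the dimension is $0$.
\qed
\end{proof}

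To pass from this qualitative statement to an exact one, we need to see how dimension constrains a weighting. At the boundary of a range, a new formula becomes announceable. The next lemma finds a point near which $d$ new formulas become announceable together, each ranking above every formula available at the point itself. Its proof is modeled on the usual arguments that bound covering dimension by iterating boundaries.

\begin{lemma} \label{lem:chain}
Let $\Q$ be a question of dimension $d$ on a normal space $X$, and let $(V_i)_{i\in I}$ be an open cover with each member contained in an answer. Let $\prec$ be a linear order on $I$ such that, for every $x$, the set $\{i : x\in V_i\}$ has a greatest element $\ell(x)$. Then there is a point $x$ such that every neighborhood of $x$ contains a point lying in at least $d$ of the sets $V_i$ with $i\succ\ell(x)$.
\end{lemma}

\begin{proof}
We may assume that $d\geq1$. For each $i$, fix $j(i)$ with $V_i\subseteq Q_{j(i)}$. Let $Y_0=X$, and let $Y_{r+1}$ be the set of points of $Y_r$ at which the restriction of $\ell$ to $Y_r$ is not locally constant. Each $Y_r$ is closed.

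We first show that $Y_d\neq\emptyset$. Suppose otherwise. For $r=d-1,\dots,0$ in turn, we construct pairwise disjoint open sets $W_{r,1},\dots,W_{r,k}$, with $W_{r,j}\subseteq Q_j$, such that
$$Y_r\subseteq O_r\defeq\bigcup_{r\leq s<d}\ \bigcup_{j}W_{s,j}.$$
We start from $O_d=\emptyset$. At stage $r$, the set $Z=Y_r\setminus O_{r+1}$ is closed and misses $Y_{r+1}$, so $\ell$ is locally constant on $Z$. The sets
$$Z_j=\{z\in Z : j(\ell(z))=j\}$$
therefore partition $Z$ into relatively open sets, and so each is closed in $X$. Moreover $Z_j\subseteq Q_j$. By (F1), they have pairwise disjoint open neighborhoods $W_{r,j}\subseteq Q_j$, which completes the stage.

At the end, the sets $W_j=\bigcup_{r<d}W_{r,j}\subseteq Q_j$ cover $Y_0=X$. Each stage places a point in at most one of them, so no point lies in more than $d$. This contradicts the assumption that $\Q$ has dimension $d$.

Now choose $x\in Y_d$, and let $N$ be an open neighborhood of $x$. Put $x_0=x$ and $N_0=N\cap V_{\ell(x_0)}$. Suppose that $t<d$, that $x_t\in Y_{d-t}$, and that $N_t\subseteq V_{\ell(x_t)}$ is an open neighborhood of $x_t$. By the definition of $Y_{d-t}$, there is a point $x_{t+1}\in Y_{d-t-1}\cap N_t$ with $\ell(x_{t+1})\neq\ell(x_t)$. Since $x_{t+1}\in V_{\ell(x_t)}$, we must have $\ell(x_{t+1})\succ\ell(x_t)$. Put $N_{t+1}=N_t\cap V_{\ell(x_{t+1})}$ and continue. The final point $x_d$ lies in $N$ and in each of $V_{\ell(x_1)},\dots,V_{\ell(x_d)}$.
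\qed
\end{proof}

We apply this lemma with $I$ \emph{ordered by weight}: $i\prec i'$ if $\lambda_i<\lambda_{i'}$, with ties broken by a fixed enumeration of $I$. Any subset of $I$ whose total weight is positive and finite has a greatest element in this order. A continuous speaker can give the $d$ new formulas only a tiny chance, although their weights are large, and this mismatch forces a leak.

\begin{proposition} \label{pro:lower}
Let $f$ be a continuous protocol with finite leak that answers a question of dimension $d$ on a normal space. Then there is a world $x$ such that
$$L(f)\geq\ln\big(1+d\,e^{-H(f(x))}\big).$$
If $f$ has width at most $m$, then $x$ can be chosen so that, in addition, at most $m-d$ of the chances $f_i(x)$ are nonzero.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:dual}, choose $\lambda$ with $c_\lambda\leq L(f)$ everywhere. Since $c_\lambda$ is finite, $w_\lambda$ is finite by (\ref{eqn:logsum}), and $\lambda_i>0$ whenever $f_i$ is not identically zero. So Lemma \ref{lem:chain} applies to the open sets $V_i=\{f_i>0\}\subseteq U_i$, ordered by weight. Let $x$ be the point it provides, and put
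$$p_i=f_i(x),\qquad T=\{i : p_i>0\},\qquad\Lambda=\lambda_{\ell(x)}=\max_{i\in T}\lambda_i.$$

Fix $0<\gamma<\Lambda$ and a finite $J\subseteq T$ with $\sum_{i\in J}p_i>1-\gamma$. By continuity, $x$ has a neighborhood in which every point $y$ lies in $V_i$ for all $i\in J$ and satisfies
$$\sum_{i\in J}f_i(y)>1-\gamma,\qquad\sum_{i\in J}h(f_i(y),\lambda_i)>\sum_{i\in J}h(p_i,\lambda_i)-\gamma.$$
Some such $y$ also lies in $d$ sets $V_i$ with $i\succ\ell(x)$. Each of these $d$ indices is outside $T$, so $f_i(y)<\gamma$, and each has $\lambda_i\geq\Lambda$. Each therefore contributes at least $h(\gamma,\Lambda)$ to $c_\lambda(y)$, and
$$L(f)\geq c_\lambda(y)\geq\sum_{i\in J}h(p_i,\lambda_i)-\gamma+d\,h(\gamma,\Lambda).$$
If the width is at most $m$, we may take $J=T$, and then $|T|+d\leq|S(y)|\leq m$. This proves the second assertion.

In general, let $J$ increase to $T$, and then let $\gamma$ tend to $0$. We obtain
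$$L(f)\geq\sum_{i\in T}h(p_i,\lambda_i)+d\Lambda=\kappa-1+u+d\Lambda,$$
where $u=\sum_{i\in T}\lambda_i$ and $\kappa=\sum_{i\in T}p_i\ln(p_i/\lambda_i)$. The last series converges absolutely because $c_\lambda(x)$ and $u$ are finite. Jensen's inequality gives $e^\kappa u\geq1$. The bound $\lambda_i\leq\Lambda$ on $T$ gives $e^\kappa\Lambda\geq e^{-H(p)}$, trivially so if $H(p)=\infty$. Using $t-1\geq\ln t$, we conclude that
$$L(f)\geq\kappa+\ln(u+d\Lambda)=\ln\big(e^\kappa u+d\,e^\kappa\Lambda\big)\geq\ln\big(1+d\,e^{-H(p)}\big).\quad\qed$$
\end{proof}

The matching construction generalizes Example \ref{exa:tw3}. We first record a simple estimate. If a protocol has width at most $m$ and none of its chances exceeds $1/M$, then the constant weighting $\lambda_i=1/m$ gives
\begin{equation} \label{eqn:flat}
c_\lambda(x)=\sum_{i\in S(x)}f_i(x)\ln\big(mf_i(x)\big)-1+\frac{|S(x)|}{m}\leq\ln\frac{m}{M}.
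\end{equation}
By Lemma \ref{lem:dual}, its leak is at most $\ln(m/M)$.

\begin{lemma} \label{lem:grades}
Let $\Q$ be a question with $k$ answers and dimension $d$ on a normal space, and let $M\geq1$ be an integer. There is a vocabulary of $kM$ formulas and width at most $M+d$ that answers $\Q$ and carries both a continuous protocol with leak at most $\ln(1+d/M)$ and a protocol with leak at most $\sigma(1+d/M)$.
\end{lemma}

\begin{proof}
Choose open sets $W_j\subseteq Q_j$ that cover $X$ with no point in more than $d+1$ of them, and choose functions $g_j$ as in (F2). For $1\leq j\leq k$ and integers $0\leq t<M$, introduce a formula with range
$$U_{j,t}=\{x : g_j(x)>t/M\}\subseteq Q_j.$$
Then $|S(x)|=\sum_j\lceil Mg_j(x)\rceil$. The numbers $Mg_j(x)$ sum to $M$ and at most $d+1$ of them are nonzero, so this integer is at least $M$ and less than $M+d+1$. That is,
$$M\leq|S(x)|\leq M+d.$$
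Proposition \ref{pro:fixed}, with all weights equal to $1/M$, now gives the second protocol. For the first, let
$$f_{j,t}=\min\big\{\max\{g_j-t/M,\,0\},\ 1/M\big\}.$$
This function is continuous, is positive exactly on $U_{j,t}$, and is at most $1/M$. Since $\sum_tf_{j,t}=g_j$, these functions form a protocol, and (\ref{eqn:flat}) applies with $m=M+d$.
\qed
\end{proof}

In both of these protocols, a formula has positive chance at precisely the worlds where it is announceable. So Bjorndahl's update is exactly right about which worlds remain possible, and the leak concerns only their probabilities.

\begin{theorem} \label{thm:main}
Let $\Q$ be a question of dimension $d$ on a normal space, and let $m$ be a positive integer. Some protocol of width at most $m$ answers $\Q$ if and only if $m>d$. In that case, among the protocols of width at most $m$ that answer $\Q$:
\begin{enumerate}[(a)]
\item the least leak of a continuous protocol is $\displaystyle\ln\frac{m}{m-d}$;
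\item the least leak of an arbitrary protocol is $\displaystyle\sigma\Big(\frac{m}{m-d}\Big)$, with $\sigma$ as in (\ref{eqn:sigma}).
\end{enumerate}
Both minima are attained with a finite vocabulary.
\end{theorem}

\begin{proof}
Suppose that a vocabulary of width at most $m$ answers $\Q$. Assign each range to one answer containing it, and let $W_j$ be the union of the ranges assigned to $Q_j$. No point lies in more than $m$ of the $W_j$, so $m>d$. Conversely, if $m>d$, then Lemma \ref{lem:grades} with $M=m-d$ gives a finite vocabulary and both upper bounds. It remains to prove the lower bounds, for which we may assume that the leak is finite.

For (a), take $x$ as in Proposition \ref{pro:lower}. Since $f(x)$ has at most $m-d$ nonzero entries, $H(f(x))\leq\ln(m-d)$. Hence
$$L(f)\geq\ln\Big(1+\frac{d}{m-d}\Big)=\ln\frac{m}{m-d}.$$

For (b), write $L(f)=\sigma(\rho)$. By Proposition \ref{pro:fixed}, there is a weighting with $1\leq w_\lambda\leq\rho$. Apply Lemma \ref{lem:chain} to the ranges $U_i$, ordered by weight, to obtain a point $x$. Since $S(x)$ is finite, $\bigcap_{i\in S(x)}U_i$ is a neighborhood of $x$. So there is a point $y$ such that $S(y)$ contains $S(x)$ and $d$ further indices, each of weight at least $\Lambda=\max_{i\in S(x)}\lambda_i$. It follows that $|S(x)|\leq m-d$, and hence that $\Lambda\geq w_\lambda(x)/(m-d)$. Therefore
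$$\rho\geq\frac{w_\lambda(y)}{w_\lambda(x)}\geq1+\frac{d\Lambda}{w_\lambda(x)}\geq\frac{m}{m-d}.$$
Since $\sigma$ is increasing, this proves (b).
\qed
\end{proof}

In particular, fix any integers $m>n\geq0$. A normal space has covering dimension at most $n$ if and only if every question on it is answered by a continuous protocol with width at most $m$ and leak at most $\ln(m/(m-n))$.

A speaker reduces his leak by randomizing among more formulas. We can measure this randomness directly, without any bound on width.

\begin{corollary} \label{cor:noise}
Let $\Q$ be a question of dimension $d\geq1$ on a normal space. Every continuous protocol with noise at most $H$ that answers $\Q$ has leak at least $\ln(1+de^{-H})$. As $H\to\infty$, the infimum of the leaks of these protocols is $(1+o(1))\,de^{-H}$.
\end{corollary}

\begin{proof}
The lower bound follows from Proposition \ref{pro:lower}. For the upper bound, apply Theorem \ref{thm:main}(a) with $m=\lfloor e^H\rfloor$, noting that a protocol of width at most $m$ has noise at most $\ln m$.
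\qed
\end{proof}

Normality, which we have used as a hypothesis, is itself equivalent to the possibility of making the leak small.

\begin{corollary} \label{cor:normal}
If $X$ is normal, then every question is answered by continuous protocols with arbitrarily small leak. If $X$ is not normal, then there is a question with two answers for which the least leak, over all protocols, is exactly
$$\sigma(2)=\ln2-1-\ln\ln2,$$
or about $0.086$ bits.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main}. For the second, let $A_1$ and $A_2$ be disjoint closed sets with no disjoint open neighborhoods, and put $Q_1=X\setminus A_2$ and $Q_2=X\setminus A_1$. The vocabulary with ranges $Q_1$ and $Q_2$ carries a protocol with leak at most $\sigma(2)$, by Proposition \ref{pro:fixed} with both weights equal to $1$.

Suppose that some protocol answers this question with a smaller leak. Then its vocabulary has a weighting with $1\leq w_\lambda\leq\rho<2$. Assign each range to an answer containing it, and split $w_\lambda$ accordingly as $w_1+w_2$. Each $w_j$ is lower semicontinuous and vanishes outside $Q_j$. The sets $\{w_1>\rho/2\}$ and $\{w_2>\rho/2\}$ are therefore open, and they are disjoint because $w_\lambda\leq\rho$. On $A_1$ we have $w_2=0$, so $w_1\geq1>\rho/2$, and symmetrically on $A_2$. These open sets thus separate $A_1$ from $A_2$, a contradiction.
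\qed
\end{proof}

Finally, we count the formulas needed to report a position to a given accuracy. Distances are measured in the maximum norm. Note that restricting a protocol to a closed subspace cannot increase its leak, since every prior on the subspace is also a prior on the whole space.

\begin{corollary} \label{cor:size}
Let $n\geq1$ and $0<r,\varepsilon\leq1$. Consider protocols on $[0,1]^n$ with leak at most $\varepsilon$ whose ranges all have diameter less than $r$. The least number of formulas in such a protocol is $\Theta(r^{-n}\varepsilon^{-1})$ if continuity is required, and $\Theta(r^{-n}\varepsilon^{-1/2})$ if it is not. The implied constants depend only on $n$.
\end{corollary}

\begin{proof}
On $(0,n]$, the ratios $\ln(1+t)/t$ and $\sigma(1+t)/t^2$ are bounded above and below by positive constants.

For the upper bounds, cover the cube by $k=O(r^{-n})$ open sets of diameter less than $r$. By (F3), this question has dimension at most $n$. Apply Lemma \ref{lem:grades} with $M$ of order $\varepsilon^{-1}$ or $\varepsilon^{-1/2}$, respectively.

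For the lower bounds, choose $\lfloor(1+1/r)/2\rfloor^n\geq(3r)^{-n}$ closed subcubes of side $r$ at mutual distance at least $r$. No range meets two of them, or two opposite faces of any one of them. So the restriction of the protocol to each subcube answers the corner question there. By Theorem \ref{thm:main}, the width $m$ of this restriction exceeds $n$ and satisfies
$$\ln\Big(1+\frac{n}{m-n}\Big)\leq\varepsilon\qquad\textrm{or}\qquad\sigma\Big(1+\frac{n}{m-n}\Big)\leq\varepsilon,$$
respectively. Thus each subcube meets $\Omega(\varepsilon^{-1})$ or $\Omega(\varepsilon^{-1/2})$ ranges. Summing over the subcubes gives the result.
\qed
\end{proof}

\begin{example}[The Target and the Wall, concluded] \label{exa:tw4}
Suppose that the speaker must report the probe's position using ranges of diameter at most $r$, where $r$ is less than both side lengths of the room. The room contains a closed square of side greater than $r$, on which he answers the corner question. So every continuous protocol of width at most $m$ has $m\geq3$ and leak at least $\ln(m/(m-2))$.

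This value can be attained using only rectangles, which are the probe's basic measurements in Bjorndahl's example. For $0\leq s<m$, let $\Gamma_s$ be the set of points in the plane with some coordinate in $r(\mathbb{Z}+s/m)$. Each $\Gamma_s$ is a square grid, and no point lies on more than two of the grids. The ranges are the open cells of these grids, intersected with the room, so the width is at most $m$.

At $x$, the speaker picks a set $T$ of $m-2$ indices with probability proportional to $\prod_{s\in T}\mathrm{dist}(x,\Gamma_s)$. At least one of these products is positive. He then picks $s\in T$ uniformly and announces the cell of $\Gamma_s$ containing $x$. His chance of picking $s$ is continuous, vanishes on $\Gamma_s$, and is at most $1/(m-2)$. So the protocol is continuous, and by (\ref{eqn:flat}) it attains the bound. \qed
\end{example}

\section{Discussion} \label{sec:dis}

In Bjorndahl's semantics, the topology determines which worlds survive an announcement. We have seen that it also determines how accurately a hearer can get by with conditioning on those worlds. She can be exactly right when the question has dimension zero. She can be nearly right on every question precisely when the space is normal, and in that case the dimension of the question fixes the least error at each width.

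Later work on this semantics has added arbitrary announcements and further agents \citep{vDKO15}, the effort modality \citep{BOV17}, and belief \citep{BO20}. These extensions are qualitative. In relational models, \citet{Kooi03} updates probabilities by conditioning on the announcement, while \citet{vBGK09} also take into account the chance that an event occurs at each world. The leak measures the gap between the topological counterparts of these two rules.

The condition under which the rules agree is known in statistics as \emph{coarsening at random} \citep{HR91}. \citet{GH03} and \citet{GG08} characterize when it can hold on a finite space, and the case $\rho=1$ of Proposition \ref{pro:fixed} is the linear condition underlying their work. The other cases extend that condition to every level of error. The closest quantitative work we know is that of \citet{vOKFG16}, who fix the prior and the messages, let the speaker be adversarial, and optimize the hearer's update rule. Here the semantics fixes the update rule, the prior is adversarial, and we optimize over the speaker's messages and behavior.

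On the topological side, covers in which every point lies in between $m-d$ and $m$ sets go back to Kolmogorov's superposition theorem and to \citet{Ostrand65}. The shifted grids of Example \ref{exa:tw4} are the classical instance, and the covers in Lemma \ref{lem:grades} are of the same kind. Covering theorems have also been used to bound the number of possible outputs of a replicable learning algorithm \citep{CMY23,DPVV23,BHHLT26}. Those bounds correspond to the threshold $m>d$ in Theorem \ref{thm:main}. The theorem goes on to give the exact cost at every width above the threshold. The main step is the lower bound, which shows that no other cover, and no uneven distribution of weight, does better than the classical pattern.

Our lower bounds depend on the way the problem is posed. The speaker must always answer, and one protocol must serve hearers with different priors. If he knew that the prior in Example \ref{exa:tw2} was uniform, he could make the error small by confining the overlap of his two ranges to a thin strip. The language must also be countable, as Bjorndahl's is. With a continuum of messages, he could shift a grid uniformly at random and announce the cell containing the probe, and the likelihood of each message would be constant on its cell.

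Two quantitative problems remain. Corollary \ref{cor:size} determines the number of formulas only up to constant factors, and we do not know the exact least leak when total size is bounded in place of width. Likewise, Corollary \ref{cor:noise} is sharp only asymptotically, and we do not know whether the optimum at a fixed level of noise depends on the question through its dimension alone.

\end{document}
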